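# Chronogram Lower Bounds for Data Structures with Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chronogram method of Fredman and Saks shows that prefix parity, dynamic connectivity and union-find need query time $\Omega(\log n/\log(wt_u))$, where $t_u$ is the update time and $w$ is the word size. The method assigns each memory cell to the moment it was last written. If the cells hold qubits and are addressed in superposition, there is no such moment, and some classical chronogram bounds become false.

We prove that the Fredman–Saks trade-off for these three problems holds for all quantum data structures. The memory may be entangled, updates and queries may both probe it in superposition, and each answer may be wrong with probability $1/3$. In particular, for $w=\Theta(\log n)$, prefix parity and worst-case union-find have quantum cell-probe complexity $\Theta(\log n/\log\log n)$. The proof replaces last-write times by a dynamic regret bound for online learning of a changing quantum state.

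## 1 Introduction

A dynamic data structure answers queries about an object that keeps changing. Its cost is measured in the cell-probe model [28], where memory consists of $w$-bit cells, computation is free, and each access to a cell costs one unit. The basic question is how small the query time $t_q$ can be for a given update time $t_u$.

The standard example is *prefix parity*: maintain $n$ bits under flips, and report the parity of the first $i$ bits on request. Fredman and Saks [13] introduced the chronogram method and proved
$$t_q=\Omega\left(\frac{\log n}{\log (wt_u)}\right).\tag{1}$$
The same trade-off holds for dynamic connectivity [15, 20] and for worst-case union-find [2, 13]. Later work reached $\Omega(\log n)$ for the slower operation of dynamic connectivity [23], and nearly $\log^2 n$ for harder problems [17, 18].

All of these results concern classical machines. Quantum algorithms also use dynamic data structures, stored in qubits and accessed in superposition [4, 7, 27]. Such access can beat the chronogram. For the marked ancestor problem on a balanced tree, the classical query time is $\Omega(\log n/\log\log n)$ when updates take polylogarithmic time [3]. Grover search [14] along the path to the root takes only $O(\sqrt{\log n})$ probes. So whether (1) survives has to be decided problem by problem.

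The closest earlier work is static. Radhakrishnan, Sen and Venkatesh [25] and Sen and Venkatesh [26] proved lower bounds for quantum queries to a fixed classical table. Buhrman, Loff, Patro and Speelman [7] asked whether the conditional lower bounds for dynamic problems that follow from 3SUM have quantum versions. We ask the corresponding question for the unconditional bound (1). We know of no published superconstant lower bound for any of its three problems with quantum memory.

**Learning a changing memory.** Our starting point is the work of Chen, Hazan, Li, Lu, Wang and Yang [8], who extended online learning of quantum states [1] to states that change. They run mirror descent with the von Neumann entropy and mix the hypothesis with the maximally mixed state. The mixing makes relative entropy stable under movement of the target, so the regret is controlled by the target's path length.

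The memory of a data structure is such a changing state. If we look only at a sparse random sample of its cells, the path length is a small fraction of the number of probes. A regret bound then shows that the sample knows little about recent updates. This statement makes no reference to which update wrote which cell.

**Contributions.** Our results are listed in Table 1.

- **Prefix parity:** Every bounded-error quantum data structure satisfies (1), even with amortized expected costs (Corollary 1).
- **Dynamic connectivity:** The same bound holds for Boolean connectivity queries, even on disjoint paths (Corollary 2). Thus the $O(\log n/\log\log n)$ query time of [16] is optimal among quantum data structures with polylogarithmic update time.
- **Union-find:** The same bound holds when the expected cost of each single operation is bounded (Corollary 3).

All three follow from a lower bound on the degree of observables that read a path parity from a slowly changing state (Theorem 2).

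| Problem | Reference | Cost measure | Quantum lower bound on $t_q$ | Matched classically when |
|---|---|---|---|---|
| Prefix parity | Corollary 1 | Amortized | $\Omega(\log n/\log(wt_u))$ | $t_u\ge C\log n/\log\log n$ [11, 23] |
| Connectivity in forests | Corollary 2 | Amortized | $\Omega(\log n/\log(wt_u))$ | $t_u\ge\log^2 n$ (see [23]) |
| Union-find | Corollary 3 | Per operation | $\Omega(\log n/\log(wt_u))$ | $t_u\ge C\log n/\log\log n$ [2, 6] |

*Table 1: Lower bounds with quantum memory, updates and queries. The last column assumes $w=\Theta(\log n)$ and $t_u\le n$, and $C$ is a sufficiently large constant.*

## 2 Preliminaries

The memory is a set $\mathcal C$ of $2^w$ cells with $w$ qubits each, where $w\ge\max\{2,\log n\}$. Its initial state is arbitrary but independent of the operations to come. Each operation runs a quantum algorithm, determined by its type and arguments, on a fresh workspace of any finite dimension. The workspace contains an address register and a $w$-qubit data register. A *probe* is the unitary
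$$\sum_{c\in\mathcal C}|c\rangle\langle c|_{\rm address}\otimes \mathrm{SWAP}_{{\rm data},\,c}.$$
This is the random-access gate of [4]. Two probes simulate a classical read or a call to the table oracle of [26].

Between probes the algorithm may apply any quantum operation to its workspace, including a measurement that decides whether to stop. It stops after finitely many steps and outputs a classical answer if it is a query. Its workspace is then discarded. Queries may change the memory.

We require that, on every fixed legal sequence of operations, each query is answered correctly with probability at least $2/3$. Let $t_u,t_q$ be positive integers. The costs are *amortized* if every sequence of $U$ updates and $Q$ queries makes at most $Ut_u+Qt_q$ probes in expectation. They are *per operation* if each update makes at most $t_u$ probes in expectation and each query at most $t_q$.

**Notations.** We write $\log$ for the binary logarithm and $\|\cdot\|$ for the operator norm or the Euclidean norm. A contraction is an operator of norm at most $1$. The entropy $S(\rho)$ and the relative entropy $D(\rho\|\sigma)$ use natural logarithms. The distribution $\mu_p$ puts each cell in a set independently with probability $p$.

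An operator *acts on* $A\subseteq\mathcal C$ if it is the identity on the other cells. It has *degree at most $d$* if it is a linear combination of operators that each act on at most $d$ cells. Let $\mathcal T_A(X)$ be the average of $PXP^\dagger$ over the $4^{w|A|}$ Pauli operators $P$ on $A$. This map replaces the cells of $A$ by the maximally mixed state. It is positive, unital and does not increase the norm. Keeping only the term $P=I$ gives
$$X\preceq 4^{w|A|}\,\mathcal T_A(X)\qquad\text{for }X\succeq0.\tag{2}$$

## 3 Tracking a Sampled Memory

Fix a set $R$ of cells and a sequence of operations. Let $p_{i,c}$ be the probability that the $i$-th probe takes place and that its address, if measured at that moment, would be $c$. No such measurement is actually made. Define the *path length seen by $R$* as
$$\mathcal P(R)=\sum_i\sum_{c\in R}p_{i,c}.$$
The reduced state on $R$ travels at most $2\mathcal P(R)$ in trace norm, and $\mathcal P(\mathcal C)$ is the expected number of probes.

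The learner in Algorithm 1 knows the state of $R$ before the operations and is tested against the state after them.

> **Algorithm 1: Mirror descent on a set of cells**
>
> **Input:** a state $\rho_0$ on $R$, a step size $\Lambda>0$.
>
> 1. Let $\eta=2^{-w}$ and $\mathcal N=\prod_{c\in R}\big((1-\eta)\,\mathrm{id}+\eta\,\mathcal T_{\{c\}}\big)$. Set $\sigma_1=\mathcal N(\rho_0)$.
> 2. For $i=1,2,\dots$, predict $\sigma_i$, receive a projector $F_i$, and set $\sigma_{i+1}\propto\exp(\ln\sigma_i+\Lambda F_i)$ with trace $1$.

**Theorem 1.** *Let $\rho_0$ and $\rho$ be the reduced states on $R$ before and after a sequence of operations. For all projectors $F_1,\dots,F_M$ on $R$, Algorithm 1 satisfies*
$$\Lambda\sum_{i=1}^M\operatorname{Tr}(F_i\rho)\le e^{\Lambda}\sum_{i=1}^M\operatorname{Tr}(F_i\sigma_i)+6w\,\mathcal P(R)+4 .$$

The proof is in Appendix A and follows the plan of [8]. There, a unit of path length costs about the total number of qubits, which is too much for a memory. We mix each cell separately, and the cost falls to $O(w)$. The entropy continuity that this uses is known from the theory of Wasserstein distances, classically [24] and for quantum states [9, 10]. We include its short proof.

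## 4 Lower Bounding Query Time

Consider the complete $B$-ary tree of height $m$, with leaves at height $0$. Every vertex $u$ other than the root carries a label $s_u\in\{\pm1\}$. For a leaf $q$, let $a_q$ be the product of the labels on the path from $q$ to the root.

For $1\le k\le m$, let $V_k$ be the set of vertices of height $k$. The labels of their children form *level $k$*. We denote these labels by $s^{(k)}$, and their number by $N_k=B|V_k|=B^{m-k+1}$.

**Definition 1.** A *$\Delta$-slow encoding* is a finitely supported random variable $\omega$, together with memory states $\rho_\omega$, such that for every $k$:

1. $\omega$ can be written as a pair $(s^{(k)},\omega_{-k})$. Here $s^{(k)}$ is uniform and independent of $\omega_{-k}$, and $\omega_{-k}$ determines the labels of all other levels.
2. $\rho_\omega$ is produced from a state depending only on $\omega_{-k}$ by operations that may depend on all of $\omega$. These make at most $\Delta N_k$ probes, in expectation over $\omega$ and the measurement outcomes.

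**Theorem 2.** *Let $m,\Delta\ge1$, and let $B\ge2^{40}(wm\Delta)^6$ be a power of two. Consider a $\Delta$-slow encoding. For each leaf $q$, let $O_q$ be a Hermitian contraction of degree at most $d$ that does not depend on $\omega$. Suppose that, for a uniform leaf $q$,*
$$\mathbb E_{\omega,q}\big[a_q\operatorname{Tr}(O_q\rho_\omega)\big]\ge\tfrac16 .\tag{3}$$
*Then $d>m/16$.*

The proof is in Appendix B. In outline, $O_q$ has an unbiased estimator of norm at most $(4B)^d$ that acts only on a sample $\pi\sim\mu_{1/B}$. We move up the tree, multiplying the estimators of the children by their labels and averaging. The sample knows little about the labels, so the signs cancel and the norm should shrink by $B^{-1/4}$ at each level. At the root we are estimating a quantity of size at least $1/6$, which forces $(4B)^dB^{-m/4}=\Omega(1)$.

The first step combines cell sampling [18, 22] with the polynomial method [5]. Chebyshev polynomials were also combined with cell sampling, for classical Boolean problems, in [19]. Making the rest of the outline correct raises three difficulties.

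- **Cancellation can fail.** A data structure can store a small window of answers so redundantly that every sample reveals them, and it can choose the window in superposition. The estimators have large norm, so even rare failures matter. We remove them with one projector for each vertex, called its *filter*.
- **A filter has two competing requirements.** It must be independent of $\pi$, or it would bias the estimator. It must also act on few cells, or it would spoil cancellation at the next level. We build it on a second sample, using Lemma 4. That lemma writes an average over all samples as a combination of averages over subsamples of sets close to one random set.
- **The filters must barely disturb the memory.** Each filter rejects any fixed state with exponentially small probability over the labels. Theorem 1 transfers this from the learner's hypothesis to the true state. This step plays the role of a random access code bound [21], with path length in place of the number of qubits.

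**Amortized trade-offs.** Refreshing the labels of each level in cyclic order gives the following two results.

**Corollary 1.** *Every quantum data structure for prefix parity on $n$ bits with amortized costs $t_u,t_q$ has $t_q=\Omega(\log n/\log(wt_u))$.*

In dynamic connectivity, updates insert and delete edges of an initially empty graph on $n$ vertices. A query asks whether two vertices are connected.

**Corollary 2.** *Every quantum data structure for dynamic connectivity with amortized costs $t_u,t_q$ has $t_q=\Omega(\log n/\log(wt_u))$, even if the graph is always a disjoint union of paths.*

**Per-operation trade-offs.** In union-find we start with $n$ singletons, and each set is named by one of its elements. The update $\mathrm{union}(x,y)$ merges the sets named $x$ and $y$ and names the result $y$. The query $\mathrm{find}(x)$ returns the name of the set containing $x$.

**Corollary 3.** *Every quantum data structure for union-find with per-operation costs $t_u,t_q$ has $t_q=\Omega(\log n/\log(wt_u))$. The same holds if queries only ask whether two elements lie in the same set.*

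For $w=\Theta(\log n)$, each corollary gives $\max\{t_u,t_q\}=\Omega(\log n/\log\log n)$. This is tight for prefix parity [11] and for union-find [6]. Appendix C proves the corollaries.

## 5 Conclusions

We showed that quantum memory does not improve the Fredman–Saks trade-off for prefix parity, connectivity or union-find. The only property of the updates that the proof uses is their path length. Three questions remain.

- For connectivity, the classical bound is $\max\{t_u,t_q\}=\Omega(\log n)$ [23], which is a factor $\log\log n$ above ours. Does it hold for quantum data structures with Boolean queries and bounded error?
- Theorem 2 relies on the answer being a parity. Is the quadratic speedup for marked ancestor the best possible with quantum memory?
- Do the superlogarithmic bounds of [17, 18, 19] hold with quantum memory?

## Appendix A. Proof of the Dynamic Regret Bound

We first bound how much the operations can change the expectation of the logarithm of a mixed hypothesis.

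**Lemma 1.** *In the setting of Theorem 1, every state $\sigma$ on $R$ satisfies*
$$\big|\operatorname{Tr}\big((\rho-\rho_0)\ln\mathcal N(\sigma)\big)\big|\le3w\,\mathcal P(R).$$

*Proof.* The state $\mathcal N(\sigma)$ is positive definite. Put $H=\ln\mathcal N(\sigma)$. Fix $c\in R$ and write $\mathcal T_c=\mathcal T_{\{c\}}$. We have $\mathcal N(\sigma)=(1-\eta)\tau+\eta\mathcal T_c(\tau)$ for some state $\tau$, so (2) gives
$$\eta\,\mathcal T_c(\tau)\preceq\mathcal N(\sigma)\preceq4^w\,\mathcal T_c(\tau).$$
The operator $H_c=\ln\mathcal T_c(\tau)$ acts on $R\setminus\{c\}$. By operator monotonicity of the logarithm, the spectrum of $H-H_c$ lies in an interval of length $\ln(4^w/\eta)\le3w$.

Operations on the workspace do not change the reduced state on $R$. Consider the $i$-th probe. It is block diagonal in the address, and the address register is traced out. So it changes the reduced state by $\sum_c(\alpha'_c-\alpha_c)$, where $\alpha_c$ and $\alpha'_c$ are the reductions to $R$ of the block with address $c$, before and after the swap. Both are positive semidefinite with trace $p_{i,c}$.

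If $c\notin R$, then $\alpha_c=\alpha'_c$. If $c\in R$, the two agree after tracing out $c$, and hence
$$|\operatorname{Tr}H(\alpha_c'-\alpha_c)|=|\operatorname{Tr}(H-H_c)(\alpha'_c-\alpha_c)|\le3w\,p_{i,c}.$$
Summing over $i$ and $c\in R$ proves the lemma. ∎

*Proof of Theorem 1.* Write $\mathcal P=\mathcal P(R)$. Since $|R|\le2^w$, every state satisfies $\mathcal N(\sigma)\succeq(1-\eta)^{|R|}\sigma\succeq\sigma/4$. Operator monotonicity gives $-\operatorname{Tr}\sigma\ln\mathcal N(\sigma)\le S(\sigma)+2$. Apply Lemma 1 with $\sigma=\rho_0$ and with $\sigma=\rho$, and use the nonnegativity of relative entropy:
$$-\operatorname{Tr}\rho\ln\mathcal N(\rho_0)\le S(\rho_0)+2+3w\mathcal P,$$
$$S(\rho_0)\le-\operatorname{Tr}\rho_0\ln\mathcal N(\rho)\le S(\rho)+2+3w\mathcal P .$$
Together these give $D(\rho\|\sigma_1)\le6w\mathcal P+4$.

Let $z_i=\operatorname{Tr}\exp(\ln\sigma_i+\Lambda F_i)$. By the Golden–Thompson inequality,
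$$z_i\le\operatorname{Tr}(\sigma_ie^{\Lambda F_i})\le1+e^\Lambda\operatorname{Tr}(F_i\sigma_i).$$
Therefore
$$D(\rho\|\sigma_{i+1})-D(\rho\|\sigma_i)=\ln z_i-\Lambda\operatorname{Tr}(F_i\rho)\le e^\Lambda\operatorname{Tr}(F_i\sigma_i)-\Lambda\operatorname{Tr}(F_i\rho).$$
Sum over $i$ and use $D(\rho\|\sigma_{M+1})\ge0$. ∎

## Appendix B. Proof of the Degree Lower Bound

### B.1 Three lemmas

The first lemma gives the estimators at the leaves.

**Lemma 2.** *Let $O$ be a Hermitian contraction of degree at most $d$, and let $B\ge1$. There are contractions $Y^\pi$, each acting on $\pi$, such that $O=(4B)^d\,\mathbb E_{\pi\sim\mu_{1/B}}Y^\pi$.*

*Proof.* Expand $O=\sum_Po_PP$ in Pauli operators, and let $|P|\le d$ be the number of cells on which $P$ is not the identity. Put $O(z)=\sum_Pz^{|P|}o_PP$.

The map $\mathcal T_{\mathcal C\setminus\pi}$ fixes the Pauli operators that act on $\pi$ and annihilates the others. Hence, for $z\in[0,1]$, we have $O(z)=\mathbb E_{\pi\sim\mu_z}\mathcal T_{\mathcal C\setminus\pi}(O)$, and so $\|O(z)\|\le1$.

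By the extremal property of Chebyshev polynomials, a real polynomial of degree at most $d$ that is bounded by $1$ on $[0,1]$ is bounded by $(4z)^d$ at every $z\ge1$. Applying this to $\langle\phi|O(z)|\phi\rangle$ for unit vectors $\phi$ gives $\|O(B)\|\le(4B)^d$. Take $Y^\pi=(4B)^{-d}\,\mathcal T_{\mathcal C\setminus\pi}(O(B))$. Averaging over $\pi$ multiplies the term $P$ by $B^{-|P|}$, as required. ∎

The second lemma is the usual moment proof of Hoeffding's inequality. In this form it has no dimension factor.

**Lemma 3.** *Let $Y_1,\dots,Y_B$ be fixed contractions and let $s_1,\dots,s_B$ be independent uniform signs. Put $X=\frac1B\sum_us_uY_u$, and let $K$ be the spectral projector of $XX^\dagger$ on $(\kappa^2,\infty)$, where $\kappa>0$. Then $\mathbb E K\preceq2e^{-\kappa^2B/2}I$.*

*Proof.* Expand $(XX^\dagger)^r$. Each product of signs has expectation $0$ or $1$, and each product of operators is a contraction. Thus $\|\mathbb E(XX^\dagger)^r\|\le\mathbb E(\frac1B\sum_us_u)^{2r}$. Summing the power series gives
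$$\big\|\mathbb E\cosh\big(\beta\sqrt{XX^\dagger}\big)\big\|\le\cosh(\beta/B)^B\le e^{\beta^2/(2B)}.$$
For $\beta>0$ we also have $K\preceq2e^{-\beta\kappa}\cosh(\beta\sqrt{XX^\dagger})$. Take $\beta=\kappa B$. ∎

The third lemma uses the orthogonal decomposition and the bias-cancelling idea of the jackknife [12]. For a set $R$, write $\mathbb E_{\pi\subseteq R}$ for the average in which each cell of $R$ is kept independently with probability $1/16$.

**Lemma 4.** *Let $0<p<1/16$, and let $j\ge1$ be an integer. There are real coefficients $\gamma(R,R')$, which vanish unless $|R\triangle R'|\le j$ and satisfy $\sum_{R'}|\gamma(R,R')|\le2^{3jw}$, with the following property. For every map $f$ from subsets of $\mathcal C$ to the unit ball of a Hilbert space,*
$$\mathbb E_{R\sim\mu_{16p}}\Big\|\,\mathbb E_{\pi\sim\mu_p}f(\pi)-\sum_{R'}\gamma(R,R')\,\mathbb E_{\pi\subseteq R'}f(\pi)\Big\|^2\le4^{-j}.$$

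*Proof.* The functions
$$\chi^p_A(\pi)=\prod_{c\in A}\frac{\mathbf 1[c\in\pi]-p}{\sqrt{p(1-p)}},\qquad A\subseteq\mathcal C,$$
form an orthonormal basis of $L^2(\mu_p)$. Write $f=\sum_A\hat f_A\chi_A^p$. Then $\hat f_\emptyset=\mathbb Ef$ and $\sum_A\|\hat f_A\|^2\le1$.

Since $\mathbb E_{\pi\subseteq R}(\mathbf 1[c\in\pi]-p)=\frac1{16}(\mathbf 1[c\in R]-16p)$, the function $g(R)=\mathbb E_{\pi\subseteq R}f(\pi)$ has the expansion
$$g=\sum_A\lambda^{|A|}\hat f_A\,\chi_A^{16p},\qquad\lambda^2=\frac{1-16p}{16(1-p)}\le\frac1{16}.$$

Let $E_c$ average over the membership of cell $c$ under $\mu_{16p}$, and let $\mathcal L=\sum_c(\mathrm{id}-E_c)$. Then $\mathcal L\chi_A^{16p}=|A|\chi_A^{16p}$. Put $h(z)=\prod_{i=1}^j(1-z/i)$, and let $\gamma$ be the matrix of $h(\mathcal L)$.

Each factor $\mathrm{id}-\mathcal L/i$ connects only sets that differ in at most one cell. Its absolute row sums are at most $1+2\cdot2^w\le2^{3w}$. This gives both properties of $\gamma$.

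Finally, $h(0)=1$ and $h(1)=\dots=h(j)=0$, while $|h(r)|=\binom{r-1}{j}\le2^r$ for integers $r>j$. Hence
$$\mathbb E_R\|(h(\mathcal L)g)(R)-\hat f_\emptyset\|^2=\sum_{|A|>j}h(|A|)^2\lambda^{2|A|}\|\hat f_A\|^2\le4^{-j}.\qquad∎$$

### B.2 Estimators and filters

Assume the hypotheses of Theorem 2, and set
$$\Gamma=(4B)^d,\qquad\kappa=B^{-1/4},\qquad j=m\log B,\qquad\theta=2^{-10jw},\qquad\Lambda=\sqrt B/4 .$$
The assumption on $B$ gives $B^{1/4}\ge52mw$ and $B^{1/4}\ge\log B$. Multiplying these,
$$13jw\le\Lambda.\tag{4}$$

Let $\psi=\psi_\omega$ be a purification of $\rho_\omega$. Draw $R_1,\dots,R_m\sim\mu_{16/B}$ independently of each other and of $\omega$. Write $R_{\le k}=R_1\cup\dots\cup R_k$, with $R_{\le0}=\emptyset$. An unsubscripted $\mathbb E$ averages over $\omega$ and all the $R_k$. A bar denotes the average over $\pi\sim\mu_{1/B}$, as in $\bar Y_v=\mathbb E_\pi Y_v^\pi$.

Algorithm 2 defines operators for every $\pi\subseteq\mathcal C$. It is a device of the analysis, and the data structure does not run it.

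> **Algorithm 2: Filtered estimators**
>
> 1. For each leaf $q$, take $Y_q^\pi$ from Lemma 2, so that $O_q=\Gamma\bar Y_q$.
> 2. For $k=1,\dots,m$ and each $v\in V_k$:
>    - Let $X_v^\pi=\frac1B\sum_us_uY_u^\pi$, summed over the children $u$ of $v$.
>    - Let $K_v^\pi$ be the spectral projector of $X_v^\pi (X_v^{\pi})^\dagger$ on $(\kappa^2,\infty)$, and let $Z_v^\pi=K_v^\pi X_v^\pi$.
>    - Let $G_v=\sum_{R':\,|R'\triangle R_k|\le j}\mathcal T_{R'\setminus R_{\le k}}\big(\mathbb E_{\pi\subseteq R'}K_v^\pi\big)$.
>    - Let the filter $T_v$ be the spectral projector of $G_v$ on $[0,\theta]$, and let $F_v=I-T_v$.
>    - Let $Y_v^\pi=\kappa^{-1}T_v(X_v^\pi-Z_v^\pi)$.

By induction on $k$, the following hold for $v\in V_k$.

- **Norms.** The operators $X_v^\pi$, $Z_v^\pi$ and $Y_v^\pi$ are contractions. For the last one, use $\|(I-K_v^\pi)X_v^\pi\|\le\kappa$.
- **Supports.** The operators $X_v^\pi$, $K_v^\pi$ and $Z_v^\pi$ act on $\pi\cup R_{\le k-1}$. Hence $G_v$ and $T_v$ act on $R_{\le k}$, and $Y_v^\pi$ acts on $\pi\cup R_{\le k}$.
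- **Dependence.** All of these depend only on $R_1,\dots,R_k$ and the labels of strict descendants of $v$, and on $\pi$ where indicated. Moreover $X_v^\pi$, $K_v^\pi$ and $Z_v^\pi$ do not depend on $R_k$.

We first show that the filter removes the average of the truncated part $Z_v^\pi$ almost completely.

**Lemma 5.** *Every $v\in V_k$ satisfies $\mathbb E\|T_v\bar Z_v\psi\|\le2B^{-m}$.*

*Proof.* Fix $\omega$ and $R_1,\dots,R_{k-1}$. Then $f(\pi)=Z_v^\pi\psi$ is a fixed map into the unit ball. Apply Lemma 4 with $p=1/B$. In expectation over $R_k$, the vector $\bar Z_v\psi$ is within distance $2^{-j}$ of
$$\zeta=\sum_{R'}\gamma(R_k,R')\,\mathbb E_{\pi\subseteq R'}Z_v^\pi\psi .$$

Fix $R_k$ and a set $R'$ with $|R'\triangle R_k|\le j$. Since $|R'\setminus R_{\le k}|\le j$, inequality (2) gives $\mathbb E_{\pi\subseteq R'}K_v^\pi\preceq4^{jw}G_v$. Recall that $Z_v^\pi=K_v^\pi X_v^\pi$. For any unit vector $\phi$, the Cauchy–Schwarz inequality gives
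$$\big|\langle\phi|T_v\,\mathbb E_{\pi\subseteq R'}Z_v^\pi|\psi\rangle\big|^2\le\mathbb E_{\pi\subseteq R'}\|K_v^\pi T_v\phi\|^2\le4^{jw}\langle\phi|T_vG_vT_v|\phi\rangle\le4^{jw}\theta .$$
Hence $\|T_v\zeta\|\le2^{3jw}\cdot2^{jw}\cdot2^{-5jw}\le2^{-j}$. The two errors add to at most $2\cdot2^{-j}=2B^{-m}$. ∎

Next we show that the filters rarely reject the true state. This is the only place where the cost of the updates enters.

**Lemma 6.** *For every $k$, we have $\frac1{|V_k|}\sum_{v\in V_k}\mathbb E\|F_v\psi\|\le\frac1{16m}$.*

*Proof.* Fix $\omega_{-k}$ and $R_1,\dots,R_k$. For $v\in V_k$, let $\mathbf s_v$ be the list of the $B$ labels of its children. These lists are independent and uniform, and $F_v$ is now a function of $\mathbf s_v$ alone.

The operators $Y_u^\pi$ of the children do not depend on $\mathbf s_v$. So Lemma 3 gives $\mathbb E_{\mathbf s_v}K_v^\pi\preceq2e^{-2\Lambda}I$ for every $\pi$. The sum defining $G_v$ has at most $(2^w+1)^j\le2^{2jw}$ terms, and $F_v\preceq G_v/\theta$. By (4),
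$$\mathbb E_{\mathbf s_v}F_v\preceq2^{12jw+1}e^{-2\Lambda}I\preceq e^{-\Lambda}I.\tag{5}$$

Run Algorithm 1 on $R=R_{\le k}$. Its input $\rho_0$ is the reduction of the starting state in part 2 of Definition 1, which depends only on $\omega_{-k}$. Feed it the projectors $F_v$, $v\in V_k$, in a fixed order. The prediction $\sigma_v$ made just before $F_v$ arrives is independent of $\mathbf s_v$. By (5), the expectation of $\operatorname{Tr}(F_v\sigma_v)$ is at most $e^{-\Lambda}$. Averaging Theorem 1 over all the randomness gives
$$\Lambda\sum_{v\in V_k}\mathbb E\|F_v\psi\|^2\le|V_k|+6w\,\mathbb E\,\mathcal P(R_{\le k})+4 .$$

The operations are independent of $R_{\le k}$, which contains each cell with probability at most $16m/B$. Therefore
$$\mathbb E\,\mathcal P(R_{\le k})\le\frac{16m}B\,\Delta N_k=16m\Delta|V_k|.$$
Since $\sqrt B\ge2^{20}(wm\Delta)^3$, we obtain
$$\frac1{|V_k|}\sum_{v\in V_k}\mathbb E\|F_v\psi\|^2\le\frac{5+96wm\Delta}{\Lambda}\le\frac{404\,wm\Delta}{\sqrt B}\le\frac1{256m^2}.$$
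The Cauchy–Schwarz inequality finishes the proof. ∎

### B.3 Proof of Theorem 2

Suppose that $d\le m/16$. Then
$$\Gamma\kappa^m\le B^{2d-m/4}\le B^{-m/8}\le\tfrac1{32}.\tag{6}$$
Define vectors $\xi_q=O_q\psi$ at the leaves and $\xi_v=T_v\frac1B\sum_us_u\xi_u$ at the other vertices, where $u$ ranges over the children of $v$. Let $o$ be the root. We bound $\mathbb E\langle\psi|\xi_o\rangle$ from both sides.

*Lower bound.* Let $v_k(q)$ be the ancestor of $q$ at height $k$. Unrolling the definition gives
$$\xi_o=\mathbb E_q\big[a_q\,T_{v_m(q)}\cdots T_{v_1(q)}O_q\psi\big].$$
The filters need not commute. They are contractions, however, so telescoping gives
$$\|T_{v_1(q)}\cdots T_{v_m(q)}\psi-\psi\|\le\sum_{k=1}^m\|F_{v_k(q)}\psi\|.$$
For uniform $q$, the vertex $v_k(q)$ is uniform in $V_k$. By (3) and Lemma 6,
$$\operatorname{Re}\mathbb E\langle\psi|\xi_o\rangle\ge\tfrac16-\tfrac1{16}>\tfrac1{16}.\tag{7}$$

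*Upper bound.* For $v$ of height $k$, put $e_v=\xi_v-\Gamma\kappa^k\bar Y_v\psi$. At the leaves, $e_q=0$. Since $T_v$ does not depend on $\pi$, averaging the definition of $Y_v^\pi$ gives
$$\kappa\bar Y_v=T_v\frac1B\sum_us_u\bar Y_u-T_v\bar Z_v.$$
Hence
$$e_v=T_v\frac1B\sum_us_ue_u+\Gamma\kappa^{k-1}T_v\bar Z_v\psi .$$
By Lemma 5 and induction on the height,
$$\mathbb E\|e_o\|\le2\Gamma B^{-m}\sum_{k=1}^m\kappa^{k-1}\le4\Gamma B^{-m}\le\Gamma\kappa^m.$$
The operator $\bar Y_o$ is a contraction, so (6) gives $\mathbb E\|\xi_o\|\le2\Gamma\kappa^m\le\frac1{16}$. This contradicts (7). ∎

## Appendix C. Other Proofs

### C.1 From queries to observables

**Lemma 7.** *Suppose each leaf $q$ has a query algorithm, independent of $\omega$, with output in $\{\pm1\}$. Suppose that on $\rho_\omega$, for a uniform $q$ independent of $\omega$, it returns $a_q$ with probability at least $2/3$ and makes at most $t$ probes in expectation. Then (3) holds for some Hermitian contractions of degree at most $12t$.*

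*Proof.* Let $E_q^\pm$ be the measurement operator on the memory for the event that the query stops within $6t$ probes and outputs $\pm1$. Expand each probe as a sum over addresses. This shows that every Kraus operator on the memory for this event has degree at most $6t$. So $O_q=E_q^+-E_q^-$ is a Hermitian contraction of degree at most $12t$.

The product of $a_q$ and the output has expectation at least $1/3$. By Markov's inequality, the runs with more than $6t$ probes have probability at most $1/6$. Removing them leaves at least $1/6$. ∎

In all three corollaries we may assume $t_q\le w$, since $w\ge\log n$. Let $B$ be the least power of two that is at least $2^{40}(6w^4t_u)^6$, and let $m=\lfloor\log_B(n/4)\rfloor$. Then $\log B=O(\log(wt_u))$ and $m\le w$.

If $m<1$, the claims follow from $t_q\ge1$. Otherwise it suffices to prove $t_q=\Omega(m)$. With this choice of $B$, Theorem 2 applies whenever $\Delta\le6w^2t_u$. Put $N=B^m$.

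### C.2 Proof of Corollary 1

Identify the leaves, from left to right, with positions $1,\dots,N$. Start with the zero array and all labels $+1$. We maintain the invariant that the first $q$ bits have even parity exactly when $a_q=+1$. If the leaves below $u$ form the interval $[x,y]$, a change of $s_u$ is implemented by flipping bits $x$ and $y+1$.

The hard sequence has $2N$ rounds. In each round, for each level $k$, we take the next label of that level in a fixed cyclic order and replace it by a fresh uniform sign. This takes at most $2m$ updates. The round ends with $r=mt_u$ queries at independent uniform leaves. The expected total number of probes is at most
$$2N(2mt_u+rt_q)=2Nr(t_q+2).\tag{8}$$

Choose one of the $Nr$ queries in the last $N$ rounds uniformly at random, and let $\tau$ be its round. Let $\omega$ record its place in the sequence and all signs and leaves drawn before it. Let $\rho_\omega$ be the memory state just before it. Its own leaf is uniform and independent of $\omega$. By (8), it makes at most $2(t_q+2)$ probes in expectation.

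We check Definition 1. The current labels of level $k$ are the signs drawn for that level in rounds $\tau-N_k+1,\dots,\tau$. These rounds exist because $N_k\le N<\tau$. Let $\omega_{-k}$ be the rest of $\omega$. Then part 1 holds, and the state at the start of round $\tau-N_k+1$ depends only on $\omega_{-k}$.

Any fixed round lies in this window with probability at most $N_k/N$. By (8), the window contains at most $2r(t_q+2)N_k$ probes in expectation. So the encoding is $\Delta$-slow with
$$\Delta=2mt_u(t_q+2)\le6w^2t_u.$$
Lemma 7 and Theorem 2 give $24(t_q+2)>m/16$. Since $t_q\ge1$, this implies $t_q=\Omega(m)$. ∎

### C.3 Proof of Corollary 2

We use the reduction of [15, 20]. The sequence in Section C.2 touches only bits $x_1,\dots,x_{N+1}$. Take vertices $(i,b)$ for $0\le i\le N+1$ and $b\in\{0,1\}$. There are $2N+4\le n$ of them. Join $(i-1,b)$ to $(i,b\oplus x_i)$ for each $i\ge1$ and each $b$.

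These edges form two disjoint paths. The first $q$ bits have even parity exactly when $(0,0)$ is connected to $(q,0)$. A flip is implemented by two deletions followed by two insertions, so the graph is always a union of disjoint paths.

Building the initial graph takes $2(N+1)\le4N$ insertions. The whole sequence therefore has at most $2N(8m+2)\le2N\cdot10m$ updates. So (8) holds with $5t_u$ in place of $t_u$. Make the same replacement in the definitions of $B$ and $r$. The proof in Section C.2 then applies unchanged. ∎

### C.4 Proof of Corollary 3

Take two elements $(u,+1)$ and $(u,-1)$ for each tree vertex $u$. There are at most $4N\le n$ elements. Let $\omega$ be a uniformly random labeling. For $k=1,\dots,m$ in this order, for each $v\in V_k$ and each child $u$ of $v$, perform
$$\mathrm{union}\big((u,b),(v,b\,s_u)\big)\qquad\text{for }b=\pm1.$$
At the time of the call, the two arguments are names of distinct sets, so the sequence is legal.

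At the end, $\mathrm{find}((q,+1))$ returns $(o,a_q)$, where $o$ is the root. Likewise, $(q,+1)$ and $(o,+1)$ lie in the same set exactly when $a_q=+1$. Either kind of query thus computes $a_q$.

The state before the unions of level $k$ depends only on the labels of lower levels. From that point on there are $2\sum_{i\ge k}N_i\le4N_k$ unions. So the final state is a $4t_u$-slow encoding. Lemma 7 and Theorem 2 give $12t_q>m/16$. ∎
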